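\documentclass[aps,pra,amsmath,amssymb,11pt,onecolumn,notitlepage]{revtex4-1}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\tr}[1]{\mathrm{Tr}\left(#1\right)}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal number of diffusive trajectories for quantum state tomography\\
with a finite measurement rate and global decoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The initial state of a monitored quantum system can be reconstructed from its measurement records through the adjoint quantum filter. We determine, up to powers of $\ln d$, how many records are needed to reach a small trace-norm error $\epsilon$ for every state in dimension $d$. Copies are measured one at a time by diffusive detectors of total measurement rate $\Gamma$ (efficiency included), during a time $T\geq 1/\Gamma$. Decoherence replaces the whole state by a fixed one at rate $\gamma$, as in global depolarization. For $\Gamma T\geq\ln d$, the answer is $d^{3+\theta}/\epsilon^2$, where $\theta$ is an explicit algebraic function of $g=\gamma/\Gamma$. It equals $g/(1+g)$ up to $g=(\sqrt5-1)/2$ and reaches $1$ at $g=3\sqrt3/2$. Any non-zero rate of this decoherence thus raises the exponent of ideal single-copy tomography. Above the threshold, a trajectory of any length is worth only a bounded number of yes/no measurements. The exponent is also obtained for shorter records. The lower bound holds for all estimators, drives and feedback laws, and with any additional Markovian decoherence. It is reached, up to logarithmic factors, by maximum-likelihood reconstruction and one quantum non-demolition detector whose observable is switched by feedback, with no limit on bandwidth.
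\end{abstract}

\maketitle

\section{Introduction}

The cost of quantum state tomography is the number $N$ of copies that it consumes. With ideal measurements acting on one copy at a time, a trace-norm error $\epsilon$ in dimension $d$ costs of order $d^3/\epsilon^2$ copies~\cite{Kueng,Haah}, even if the measurements are adaptive~\cite{Chen}. With two-outcome measurements, the cost rises to $d^4/\epsilon^2$~\cite{LoweNayak,Acharya}. Many experiments fit neither description: they deliver a noisy signal while the state is driven and decoheres~\cite{Silberfarb,Chantasri}. Six \emph{et al.}~\cite{Six} showed that the likelihood of $N$ such records is proportional to
\begin{equation}\label{eq:like}
\prod_{k=1}^N \tr{\rho E^{(k)}},
\end{equation}
where $\rho$ is the initial state and $E^{(k)}$ is the adjoint state computed from record $k$. This yields a maximum-likelihood (MaxLike) estimate with asymptotic error bars~\cite{Six,SixRouchon}. Since~\eqref{eq:like} retains all the information in the records, a substantial improvement has to come from better records. The question treated here is how far driving and feedback can improve them when the measurement rate and the decoherence rate are given.

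The closest result is due to Acharya \emph{et al.}~\cite{Acharya}. For any class of single-copy measurements, they bound $N$ from below in terms of a functional maximized over the class, and they evaluate this maximum when the number of outcomes is limited. A diffusive record has a continuum of outcomes, so that counting them gives nothing beyond $d^3/\epsilon^2$. We know of no better bound valid for all controlled records. For such records, the functional of~\cite{Acharya} is $d$ times the mean purity of the adjoint state. Maximizing it is a stochastic control problem whose dimension grows with $d$. It differs from rapid purification~\cite{CombesJacobs,CombesWisemanJacobs,Liu}, which concerns how fast the present conditional state approaches a pure state. Here the state of interest lies in the past, its mean purity is in general a negative power of $d$, and rare records determine this power.

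We solve this control problem, up to powers of $\ln d$, for a decoherence that resets the whole system at rate $\gamma$ and for diffusive detectors restricted only by their total rate $\Gamma$. For long records, the optimal $N$ is $d^{3+\theta(g)}/\epsilon^2$ up to such factors, with $g=\gamma/\Gamma$ and
\begin{equation}\label{eq:theta}
\theta(g)=
\begin{cases}
\dfrac{g}{1+g}, & 0\leq g\leq g_0=\tfrac{\sqrt5-1}{2};\\[3mm]
\dfrac{z(z+2)}{2z+3},\ \text{ where } z>0 \text{ solves } \dfrac{z^2(2z+3)}{(z+1)^2}=g, & g_0\leq g\leq g_c=\tfrac{3\sqrt3}{2};\\[3mm]
1, & g\geq g_c .
\end{cases}
\end{equation}
Since $\Gamma$ is proportional to the detector efficiency, this efficiency enters the exponent of the dimension. Formulas~\eqref{eq:Phi} and~\eqref{eq:main} below cover every duration $T\geq1/\Gamma$.

The next section fixes the model, states the result and reduces it to the purity of the adjoint state. In the two sections after it, we bound this purity for every feedback law by a family of supermartingales, and we construct a feedback scheme that reaches the bound. The appendices contain the statistical reduction, which follows known lines, and the algebra leading to~\eqref{eq:theta}.

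\section{Continuous-time setting with feedback}

\subsection{Controlled quantum filter}

The Hilbert space has dimension $d\geq2$, and $\hbar=1$. Each copy obeys, for $0\leq t\leq T$, the stochastic master equation~\cite{BG}
\begin{multline}\label{eq:SME}
\dd\rho_t=\Big(-i[H,\rho_t]+\sum_\nu \big(L_\nu\rho_tL_\nu^\dag-\tfrac12\{L_\nu^\dag L_\nu,\rho_t\}\big)+\gamma(\sigma-\rho_t)\Big)\dd t\\
+\sum_\nu\Big(\sqrt{\eta_\nu}\,(L_\nu\rho_t+\rho_tL_\nu^\dag)-\tr{S_\nu\rho_t}\rho_t\Big)\dd W_{\nu,t}.
\end{multline}
Here $S_\nu=\sqrt{\eta_\nu}(L_\nu+L_\nu^\dag)$, the efficiencies $\eta_\nu$ lie in $[0,1]$, and the records are $\dd y_{\nu,t}=\tr{S_\nu\rho_t}\dd t+\dd W_{\nu,t}$. The term in $\gamma\geq0$ describes unobserved \emph{resets} to a known density operator $\sigma$. For $\sigma=I/d$ it is global depolarization, and for a pure $\sigma$ it is relaxation to a ground state. The detectors have a finite measurement rate $\Gamma>0$, in the sense that, at all times,
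\begin{equation}\label{eq:rate}
\sum_\nu S_\nu^2\leq 2\Gamma I .
\end{equation}
One channel with $L=\sqrt\kappa\,\sigma_z$, for instance, has $\Gamma=2\eta\kappa$.

A \emph{protocol} consists of a classical random seed, a unitary applied at $t=0$, and operators $H$ and $L_\nu$, finite in number and satisfying~\eqref{eq:rate}. These operators may be any bounded predictable functionals of the seed and of the record. Channels with $\eta_\nu=0$ represent additional decoherence or engineered dissipation. The protocol applied to a copy may depend on all previous records, but no quantum system is kept from one copy to the next. We denote by $N_*$ the least number of copies for which some protocols and some estimator $\widehat\rho$ ensure $\EE\|\widehat\rho-\rho\|_1\leq\epsilon$ for every initial state $\rho$. Throughout, $\|\cdot\|_\alpha$ is the Schatten norm.

\subsection{Optimal number of trajectories}

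Call a pair $(u,v)$ \emph{admissible} if $0\leq v<u$ and $uv\leq1$, or if $u=v=0$. To such a pair we attach
\[
\alpha=1+u,\qquad s=1+v,\qquad \vartheta=\frac{su}{\alpha},\qquad G=\frac{u^2}{u-v},
\]
with $G=0$ for $u=v=0$. The condition $uv\leq1$ is equivalent to $\vartheta\leq1$. With $x_+=\max(x,0)$, set
\begin{equation}\label{eq:Phi}
\Phi=\sup_{(u,v)\text{ admissible}}\Big\{\vartheta\ln d-s\,\Gamma T\,(G-g)_+\Big\}\in[0,\ln d].
\end{equation}

\medskip\noindent\textbf{Theorem.}
{\itshape There are absolute constants $c_0,\epsilon_0>0$, and a constant $C_g$ depending only on $g=\gamma/\Gamma$, such that for all $d\geq2$, all $\sigma$, all $T\geq1/\Gamma$ and all $0<\epsilon\leq\epsilon_0$,
\begin{equation}\label{eq:main}
\frac{c_0}{(2+\Phi)^2}\,\frac{d^3e^{\Phi}}{\epsilon^2}\ \leq\ N_*\ \leq\ C_g(\ln d)^{37}\,\frac{d^3e^{\Phi}}{\epsilon^2}.
\end{equation}
If $\Gamma T\geq\ln d$, then $\Phi=\theta(g)\ln d$ with $\theta$ given by~\eqref{eq:theta}. If $g>g_c$, then, whatever $T\geq 1/\Gamma$,
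\begin{equation}\label{eq:above}
c_0\Big(1-\frac{g_c}{g}\Big)^2\frac{d^4}{\epsilon^2}\ \leq\ N_*\ \leq\ C_g\frac{d^4}{\epsilon^2}.
\end{equation}}

For one detector with $\|L\|_\infty^2\leq\kappa$, the threshold corresponds to the efficiency $\eta=\gamma/(3\sqrt3\,\kappa)$. Below this efficiency, no control beats two-outcome measurements by more than a constant factor.

The finite duration alone also has a price. For $\gamma=0$ and $\Gamma T=\tau\ln d$, we obtain in Appendix~\ref{app:tuning}
\begin{equation}\label{eq:short}
\frac{\Phi}{\ln d}=
\begin{cases}
1-4\tau, & \tau\leq1/8;\\
1/(16\tau), & 1/8\leq\tau\leq1/4;\\
(1-\sqrt\tau)^2, & 1/4\leq\tau\leq1;\\
0, & \tau\geq1 .
\end{cases}
\end{equation}
The corresponding lower bound applies to every diffusive model satisfying~\eqref{eq:rate}, whatever its decoherence channels.

\subsection{Reduction to the purity of the adjoint state}

Fix a protocol, and let $\QQ$ be the law under which the $y_\nu$ are independent Wiener processes, independent of the seed. Write $\mathcal L$ for the Lindblad generator built from $H$ and the $L_\nu$. The linear form of~\eqref{eq:SME} reads
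\begin{equation}\label{eq:lin}
\dd\xi_t=\big(\mathcal L(\xi_t)-\gamma\xi_t+\gamma\tr{\xi_t}\sigma\big)\dd t+\sum_\nu\sqrt{\eta_\nu}\,(L_\nu\xi_t+\xi_tL_\nu^\dag)\,\dd y_{\nu,t}.
\end{equation}
It defines completely positive propagators $\bK_{r,t}$ from time $r$ to time $t$~\cite{BG}. We write $\bK_t$ for $\bK_{0,t}$ preceded by the initial unitary. The law of the record has density $\tr{\bK_T(\rho)}$ with respect to $\QQ$. Set
\[
F_t=\bK_t^*(I)/d,\qquad Z_t=\tr{F_t},\qquad E=F_T/Z_T .
\]
Then $E$ is the adjoint state appearing in~\eqref{eq:like}, and $\PP=Z_T\QQ$ is the law of the record for $\rho=I/d$. For any $\rho$, the law of the record has density $d\,\tr{\rho E}$ with respect to $\PP$. In particular, $\EE_\PP E=I/d$. Define
\[
\chi=d\,\EE_\PP\tr{E^2}-1=d\,\EE_\PP\|E-I/d\|_2^2,
\]
and let $\chi_*$ be the supremum of $\chi$ over all protocols. For $\epsilon\leq\epsilon_0$ and an absolute constant $c_1>0$,
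\begin{equation}\label{eq:reduction}
\frac{c_1d^4}{\chi_*\epsilon^2}\leq N_*\leq\frac{2d^4}{\chi_*\epsilon^2}.
\end{equation}
The left inequality is essentially Corollary~2.7 of~\cite{Acharya}. The right one uses a Haar-random initial unitary followed by linear inversion, as in the classical shadows of monitored dynamics~\cite{IppolitiKhemani}. With the same randomization, repeating any protocol independently gives a MaxLike estimate that satisfies, for an absolute constant $C_1$ and every $\rho$,
\begin{equation}\label{eq:ML}
\EE\|\rho_\ML-\rho\|_1^2\leq C_1\frac{d^4\ln(dN)}{\chi N}.
\end{equation}
The estimator of~\cite{Six} is therefore optimal up to a logarithm once the protocol is. We prove~\eqref{eq:reduction} and~\eqref{eq:ML} in Appendix~\ref{app:stat}. It remains to evaluate $\chi_*$.

\section{Lower bound for any feedback}

All expectations in this section refer to $\PP$ unless indicated otherwise.

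\subsection{The adjoint state before the first reset}

Let $\bK^0_t$ be defined like $\bK_t$, without the term $\gamma\tr{\xi_t}\sigma$ in~\eqref{eq:lin}, and let $F^0_t=\bK^{0*}_t(I)/d$. Variation of constants gives
\begin{equation}\label{eq:duhamel}
F_t=F_t^0+\gamma\int_0^tF_r^0\,\tr{\bK_{r,t}(\sigma)}\dd r .
\end{equation}
We follow the matrix $w_t=F_t^0/Z_t$, which starts at $I/d$. It is positive definite because $\bK^0_t$ is a positive and injective map. By~\eqref{eq:duhamel}, $\tr{w_t}\leq1$. Moreover, $\EE\,\tr{w_t}=\EE_\QQ\tr{F^0_t}=e^{-\gamma t}$.

Taking traces in the linear equations removes $\mathcal L$:
\[
\dd F_t^0=-\gamma F^0_t\,\dd t+\frac1d\sum_\nu\bK_t^{0*}(S_\nu)\,\dd y_\nu,\qquad \dd Z_t=Z_t\sum_\nu c_\nu\,\dd y_\nu ,
\]
where $c_\nu=\tr{S_\nu\rho_t}$ is computed with the filter started at $I/d$. Under $\PP$, the $\dd W_\nu=\dd y_\nu-c_\nu\dd t$ are Wiener increments, and It\=o's rule yields
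\begin{equation}\label{eq:w}
\dd w=-\gamma w\,\dd t+\sum_\nu w^{1/2}(A_\nu-c_\nu I)w^{1/2}\,\dd W_\nu .
\end{equation}
Here $A_\nu$ is the image of $S_\nu$ by the unital completely positive map $X\mapsto (F_t^0)^{-1/2}\bK_t^{0*}(X/d)(F_t^0)^{-1/2}$. The Kadison inequality and~\eqref{eq:rate} imply
\begin{equation}\label{eq:kadison}
\sum_\nu A_\nu^2\leq2\Gamma I,\qquad\sum_\nu c_\nu^2\leq2\Gamma .
\end{equation}
Nothing else about the control will be used.

\subsection{A family of supermartingales}

We claim that, for every admissible pair,
\begin{equation}\label{eq:super}
\EE\,\tr{w_t^2}\leq\EE\|w_t\|_\alpha^s\leq d^{-\vartheta}e^{s(\Gamma G-\gamma)t}.
\end{equation}
For $s=1$ and commuting matrices, the use of an $\alpha$-norm of the posterior goes back to the strong converse of Arimoto~\cite{Arimoto}, which extends to feedback~\cite{PolyanskiyVerdu}. The second exponent $s$ is what produces the threshold, since $\vartheta<1$ whenever $s=1$.

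The case $u=v=0$ is clear, so take $u>0$. If $\alpha\leq2$, then $s\leq2$ and $\tr{w^2}\leq\|w\|_\alpha^2\leq\|w\|_\alpha^s$. If $\alpha\geq2$, H\"older's inequality gives
\[
\tr{w^2}\leq\tr{w}^{1-1/u}\,\tr{w^\alpha}^{1/u}\leq\|w\|_\alpha^{\alpha/u}\leq\|w\|_\alpha^s,
\]
because $s\leq\alpha/u$. This is the first inequality of~\eqref{eq:super}.

For the second one, set $\psi=\tr{w^\alpha}$ and $\pi=w^\alpha/\psi$. In a direction $w^{1/2}Xw^{1/2}$ with $X$ Hermitian, the first derivative of $\psi$ is $\alpha\psi\tr{\pi X}$. In an eigenbasis of $w$, the second derivative is
\[
\alpha\sum_{i,j}|X_{ij}|^2\,w_iw_j\frac{w_i^u-w_j^u}{w_i-w_j},
\]
with the usual limit when $w_i=w_j$. The coefficient of $|X_{ij}|^2$ in this sum is $u$ times the mean value of $x^{-\alpha}$ between $1/w_i$ and $1/w_j$. By convexity, it is at most $u(w_i^\alpha+w_j^\alpha)/2$. The second derivative is thus at most $\alpha u\psi\tr{\pi X^2}$.

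Introduce $m_\nu=\tr{\pi A_\nu}$ and
\[
V=\sum_\nu\big(\tr{\pi A_\nu^2}-m_\nu^2\big),\qquad M=\sum_\nu(m_\nu-c_\nu)^2 .
\]
By~\eqref{eq:w} and It\=o's rule, the drift of $\|w\|_\alpha^s=\psi^{s/\alpha}$, divided by $\|w\|_\alpha^s$, is at most
\[
-s\gamma+\frac s2\big(u(V+M)+(s-\alpha)M\big)=-s\gamma+\frac s2(uV+vM).
\]
Write the Euclidean norm of $(m_\nu)$ as $\sqrt{2\Gamma}\,(2\beta-1)$. Then~\eqref{eq:kadison} gives $V\leq8\Gamma\beta(1-\beta)$ and $M\leq8\Gamma\beta^2$. Hence
\begin{equation}\label{eq:tradeoff}
uV+vM\leq8\Gamma\big(u\beta-(u-v)\beta^2\big)\leq2\Gamma G .
\end{equation}
Consequently $e^{-s(\Gamma G-\gamma)t}\|w_t\|_\alpha^s$ is a non-negative local supermartingale, and so a supermartingale. Its initial value is $d^{-\vartheta}$, which proves~\eqref{eq:super}.

Inequality~\eqref{eq:tradeoff} says that the detector has to divide its power between two tasks. The term $V$ separates the leading eigenvectors of $w$ from each other. The term $M$ separates them, as a group, from the other explanations of the record, among which is a past reset.

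\subsection{Contribution of the resets}

Information obtained before a reset stays in $E$, and the rest of the record can help to date this reset. We must therefore bound the integral in~\eqref{eq:duhamel} as well.

Add to $\QQ$ an independent Poisson process $J$ of rate $\gamma$. Start from $I/d$, follow~\eqref{eq:lin} with $\gamma=0$ between the points of $J$, and replace $\xi$ by $\tr\xi\sigma$ at each point. The controls still depend only on the seed and on $y$. Let $\widetilde Z_t$ be the trace of the resulting operator. Iterated variation of constants shows that averaging this evolution over $J$ gives back the propagators $\bK_{r,t}$. Thus the average of $\widetilde Z_T$ is $Z_T$, and it becomes $Z_r\tr{\bK_{r,T}(\sigma)}$ if one extra point is inserted at $r$. The Mecke formula~\cite[Theorem~4.1]{LastPenrose}, $\EE\int f(r,J)\,\dd J_r=\gamma\int\EE f(r,J+\delta_r)\,\dd r$, then gives
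\[
\EE_J\Big[\widetilde Z_T\int_0^Tw_r\,\dd J_r\Big]=\gamma\int_0^Tw_rZ_r\tr{\bK_{r,T}(\sigma)}\dd r=F_T-F^0_T .
\]
Under the law $\widetilde\PP$ of density $\widetilde Z_T$, the seed and the record have law $\PP$. The last identity says that $E-w_T$ is the conditional expectation of $\int_0^Tw_r\,\dd J_r$ given the seed and the record. The density process $\widetilde Z_t$ is a continuous martingale, so $J_t-\gamma t$ remains a martingale under $\widetilde\PP$. Set $\omega(t)^2=\EE\,\tr{w_t^2}$ and split $\dd J_r=\gamma\,\dd r+(\dd J_r-\gamma\,\dd r)$. Jensen's inequality and the isometry for compensated Poisson integrals yield
\begin{equation}\label{eq:resets}
\sqrt{\EE\,\tr{E^2}}\leq\omega(T)+\gamma\int_0^T\omega\,\dd t+\Big(\gamma\int_0^T\omega^2\dd t\Big)^{1/2}.
\end{equation}

By~\eqref{eq:super} and $\tr{w^2}\leq\tr w$, we have $\omega(t)^2\leq\min(e^{-\Phi},e^{-\gamma t})$ for $t\leq T$. The three terms of~\eqref{eq:resets} are then at most $e^{-\Phi/2}$ times $1$, $2+\Phi$ and $\sqrt{1+\Phi}$ respectively. Therefore
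\begin{equation}\label{eq:chiupper}
1+\chi_*\leq4(2+\Phi)^2\,d\,e^{-\Phi}.
\end{equation}
The pair $(u,v)=(\sqrt3,1/\sqrt3)$ has $\vartheta=1$ and $G=g_c$. It shows that $\Phi=\ln d$ for $g\geq g_c$. For $g>g_c$, it also gives $\omega(t)^2\leq d^{-1}e^{-(g-g_c)\Gamma t}$, and~\eqref{eq:resets} becomes
\[
1+\chi_*\leq16\,(1-g_c/g)^{-2}.
\]
With~\eqref{eq:reduction}, this proves the lower bounds in~\eqref{eq:main} and~\eqref{eq:above}. The proof is unchanged if the initial unitary is replaced by any channel into a larger finite-dimensional space. Ancillas are thus of no help, provided that they are reset together with the system.

\section{A feedback scheme reaching the bound}

From now on the unit of time is $1/\Gamma$, so that $\Gamma=1$ and $\gamma=g$. In this section, $c$ and $C$ denote positive constants depending only on $g$. We take $H=0$ and a single channel $L=S/(2\sqrt\eta)$, with any $\eta>0$. The Hermitian operator $S$ stays diagonal in one fixed basis, so the measurement is quantum non-demolition.

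\subsection{One binary question}

Take $S=\sqrt2(P_+-P_-)$ for $t\leq1$ and $S=0$ afterwards, where $P_\pm$ are complementary projectors of ranks $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$. The states $\rho_\pm=P_\pm/\tr{P_\pm}$ satisfy $\|\rho_+-\rho_-\|_2^2\leq5/d$. The difference between the mean values of $y_1$ for these two initial states is
\[
2\sqrt2\int_0^1e^{-gt}\dd t=d\,\EE_\PP\big[y_1\tr{(\rho_+-\rho_-)(E-I/d)}\big]\leq\sqrt{5\chi\,\EE_\PP y_1^2}.
\]
Since $\EE_\PP y_1^2\leq(1+\sqrt2)^2$, we get
\begin{equation}\label{eq:onebit}
\chi_*\geq c .
\end{equation}
This proves the upper bounds of the theorem for $g\geq g_c$. We now assume $g<g_c$.

\subsection{Elimination of candidate subspaces}

The scheme gives each of many orthogonal subspaces, the \emph{candidates}, its own modulation of the signal. All candidates also share an offset with respect to the rest of the space, which is idle. Such an offset is used in coding theory to protect one special message~\cite{Borade,Nazer}. Here it provides evidence that no reset has occurred. The feedback makes a candidate idle as soon as its score falls below a straight line, whose slope is at least that of a typical correct candidate. When the slope is larger, even the correct candidate is usually eliminated, but its rare survivals are very informative.

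Call \emph{tuning} an admissible pair $(u,v)$ with $G\geq g$, together with numbers $\beta\in(0,1)$, $V=8\beta(1-\beta)$ and $M\in[0,8\beta^2]$ such that
\begin{equation}\label{eq:tuning}
uV+vM=2G,\qquad(2s-1)M=2g+u^2V .
\end{equation}
The first relation is equality in~\eqref{eq:tradeoff}. The second one will keep the total weight of the surviving candidates from growing or decaying exponentially. With $R=\alpha^2V/2$ and $\Lambda=s^2M/2$, these relations give
\begin{equation}\label{eq:identity}
s(G-g)=\vartheta R-\Lambda .
\end{equation}
In particular $\Lambda\leq R$, $M\leq2R$ and $V\leq2R$. Appendix~\ref{app:tuning} exhibits a compact family of tunings, depending only on $g$, which contains for all $d$ and $T$ a member with
\begin{equation}\label{eq:dual}
\Phi=\ln d-(R-\Lambda)t_*,\qquad t_*=\min\Big(T,\frac{\ln d}R\Big).
\end{equation}
We use this member. By compactness, the constants below do not depend on which one it is.

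Take an integer $n\leq T$, larger than a constant $n_0(g)\geq 2$, such that $D=\lceil e^{Rn}\rceil$ satisfies $n^{17}D\leq d$. Set $\ell=\lfloor d/(n^{17}D)\rfloor$ and $p=\ell/d$, so that
\[
\tfrac12n^{-17}\leq pD\leq n^{-17}.
\]
At least $d/2$ eigenvalues of $\sigma$ are at most $2/d$. We can thus choose mutually orthogonal projectors $P_1,\ldots,P_D$ of rank $\ell$ with $\tr{P_j\sigma}\leq2p$.

Choose step functions $\varphi_1,\ldots,\varphi_D$ of period $1$, with values $\sqrt{(1-\beta)/\beta}$ and $-\sqrt{\beta/(1-\beta)}$, such that $1,\varphi_1,\ldots,\varphi_D$ are orthonormal on $[0,1]$. For example, cut $[0,1]$ in proportions $\beta$ and $1-\beta$, cut each piece again in the same way, and so on; $\varphi_j$ is positive on the left pieces of the $j$-th generation. Set
\[
m=\sqrt M,\qquad h_j(t)=m+\sqrt V\varphi_j(t),\qquad b=\sqrt2\,(2\beta-1)-m .
\]
At integer times $k$, the controller computes the scores
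\[
x_j(k)=\int_0^k\varphi_j\,\dd y-\alpha\sqrt V\,k,\qquad j=1,\ldots,D .
\]
Let $\tau_j$ be the first integer $k\leq n$ with $x_j(k)<-1$, or $n$ if there is none. The feedback law is
\begin{equation}\label{eq:scheme}
S_t=bI+\sum_{j=1}^D\one_{t\leq\tau_j}\,h_j(t)P_j .
\end{equation}
Since $b+h_j=\pm\sqrt2$ and $|b|\leq\sqrt2$, it satisfies~\eqref{eq:rate}. After time $n$ it gathers no information, and the adjoint state no longer changes.

Subtracting a real multiple of $I$ from a Hermitian $L$ leaves~\eqref{eq:SME} unchanged and only shifts the record. It does not affect the scores. For the analysis, we therefore drop $bI$ from~\eqref{eq:scheme}, write $y_t$ for $y_t-bt$, and define $\QQ$, $F_t$ and $Z_t$ accordingly. The populations $q_i(t)=\tr{P_i\bK_t(I/d)}$ start at $p$ and obey
\begin{equation}\label{eq:pop}
\dd q_i=g\big(\tr{P_i\sigma}Z-q_i\big)\dd t+\one_{t\leq\tau_i}h_iq_i\,\dd y,\qquad\dd Z=\sum_i\one_{t\leq\tau_i}h_iq_i\,\dd y .
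\end{equation}
Define
\[
X_i(t)=\int_0^th_i\,\dd y-\int_0^t\big(\tfrac12h_i^2+g\big)\dd r,\qquad x_0(k)=y_k-smk .
\]
Orthonormality and the second relation of~\eqref{eq:tuning} give, at integer times,
\begin{equation}\label{eq:X}
X_i(k)=Rk+m\,x_0(k)+\sqrt V\,x_i(k).
\end{equation}

\subsection{Informative records}

We use a change of measure with linear barriers, a method familiar from branching Brownian motion~\cite{Bramson}. Fix a candidate $j$. Let $\QQ_j$ be the law under which $y$ is a Wiener process with drift $sm+\alpha\sqrt V\varphi_j(t)$ on $[0,n]$. Under $\QQ_j$, the sequences $x_0$ and $x_j$ are independent standard Gaussian random walks, and
\begin{equation}\label{eq:girsanov}
\frac{\dd\QQ_j}{\dd\QQ}=\exp\Big((R+\Lambda)n+sm\,x_0(n)+\alpha\sqrt V\,x_j(n)\Big).
\end{equation}
Let $\GG_j$ be the event on which, for all integers $0\leq k\leq n$,
\begin{gather}
x_0(k)\leq1,\qquad x_j(k)\geq-1,\qquad x_0(n)\geq-1,\qquad x_j(n)\leq1,\label{eq:Ga}\\
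Rk+m\,x_0(k)\geq-4\ln n,\qquad\sqrt V\big(x_j(k)-x_j(n)\big)\leq R(n-k)+4\ln n .\label{eq:Gb}
\end{gather}
By the reflection principle, a Wiener process stays above $-1$ until time $n$ and ends below $1$ with probability
\[
\int_0^2\frac{e^{-(x-1)^2/2n}-e^{-(x+1)^2/2n}}{\sqrt{2\pi n}}\,\dd x\geq c\,n^{-3/2}.
\]
So~\eqref{eq:Ga} has $\QQ_j$-probability at least $cn^{-3}$. Since $M\leq2R$, the sequence $e^{-mx_0(k)-Rk}$ is a supermartingale. By the maximal inequality, the first condition of~\eqref{eq:Gb} fails with probability at most $n^{-4}$. The same holds for the second one, by time reversal and $V\leq2R$. Hence $\QQ_j(\GG_j)\geq cn^{-3}$ for $n\geq n_0$.

We next bound the weight of the competing explanations of such a record, including resets into an active candidate. They are controlled by
\[
Y_i=\sup_{0\leq r\leq t\leq\tau_i}e^{X_i(t)-X_i(r)} .
\]
Let $O_{ik}=\sup_{k\leq t\leq k+1}|X_i(t)-X_i(k)|$. On $\GG_j$, for integers $k\leq l<\tau_i$, formula~\eqref{eq:X} gives $X_i(k)\geq-4\ln n-C$. As $x_i(l)\geq-1$, it also gives $X_i(l)\leq Rl+\alpha\sqrt V x_i(l)+C$. Thus
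\[
\one_{\GG_j}Y_i\leq Cn^4\sum_{0\leq k\leq l<n}e^{Rl+\alpha\sqrt Vx_i(l)}\,e^{O_{ik}+O_{il}} .
\]
For $i\neq j$, the function $\varphi_i$ is orthogonal on $[0,l]$ to the drift of $\QQ_j$. The factor
\[
e^{Rl+\alpha\sqrt Vx_i(l)}=\exp\Big(\alpha\sqrt V\int_0^l\varphi_i\,\dd y-\tfrac12\alpha^2Vl\Big)
\]
is therefore the density, relative to $\QQ_j$, of the law with the additional drift $\alpha\sqrt V\varphi_i$ on $[0,l]$. Under this law, as under $\QQ_j$, the process $X_i$ has drift and diffusion coefficients bounded by $C$. Each $e^{2O_{ik}}$ then has expectation at most $C$. The Cauchy--Schwarz inequality yields $\EE_{\QQ_j}[\one_{\GG_j}Y_i]\leq Cn^6$.

For $i=j$, conditions~\eqref{eq:Ga} and~\eqref{eq:Gb} give directly $X_j(l)\leq Rn+4\ln n+C$. In the same way, $\EE_{\QQ_j}[\one_{\GG_j}Y_j]\leq Cn^{10}D$. By Markov's inequality, the event
\[
\GG'_j=\GG_j\cap\Big\{\sum_iY_i\leq n^{14}D\Big\}
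\]
has $\QQ_j$-probability at least $cn^{-3}-Cn^{-4}$. With~\eqref{eq:girsanov}, we obtain for $n\geq n_0$
\begin{equation}\label{eq:prob}
\QQ(\GG_j')\geq c\,n^{-3}e^{-(R+\Lambda)n}.
\end{equation}

\subsection{Purity of the adjoint state}

On $\GG'_j$ we have $Z_n\leq2$. Indeed, suppose that $Z\leq2$ on $[0,t]$ with $t\leq n$, and put $t_i=\min(t,\tau_i)$. For $r\leq t_i$, the solution of~\eqref{eq:pop} satisfies
\[
q_i(r)=pe^{X_i(r)}+g\tr{P_i\sigma}\int_0^rZ_{r'}e^{X_i(r)-X_i(r')}\dd r'\leq p(1+4gn)Y_i .
\]
Eliminating the stochastic integrals between the two equations of~\eqref{eq:pop} gives
\[
Z_t\leq1+\sum_i\Big(q_i(t_i)+g\int_0^{t_i}q_i\,\dd r\Big)\leq1+Cn^{16}pD\leq1+\frac Cn .
\]
For $n\geq n_0$ this is less than $2$. Since $Z$ is continuous and starts at $1$, it cannot reach $2$.

On $\GG'_j$, candidate $j$ is never eliminated. By~\eqref{eq:duhamel}, \eqref{eq:X} and~\eqref{eq:Ga},
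\[
\tr{P_jF_n}\geq\tr{P_jF_n^0}=pe^{X_j(n)}\geq c\,pD .
\]
Using $\tr{F_n^2}\geq\sum_j\tr{P_jF_n}^2/\ell$ and~\eqref{eq:prob}, we conclude that
\begin{equation}\label{eq:achieve}
1+\chi=d\,\EE_\QQ\frac{\tr{F_n^2}}{Z_n}\geq\frac cp\sum_{j=1}^D(pD)^2\,\QQ(\GG'_j)\geq c\,n^{-20}e^{(R-\Lambda)n}.
\end{equation}

It remains to choose $n$. If $t_*$ exceeds a large constant, take $n=\lfloor t_*-R^{-1}\ln(2t_*^{17})\rfloor$. Then $n_0\leq n\leq t_*\leq T$ and $n^{17}D\leq e^{Rt_*}\leq d$, as required. Moreover $e^{(R-\Lambda)(t_*-n)}\leq Ct_*^{17}$ and $t_*\leq C\ln d$. By~\eqref{eq:achieve} and~\eqref{eq:dual},
\begin{equation}\label{eq:chilower}
1+\chi_*\geq c\,(\ln d)^{-37}\,d\,e^{-\Phi}.
\end{equation}
If $t_*$ is below that constant, then $de^{-\Phi}\leq C$ and~\eqref{eq:chilower} is trivial. By~\eqref{eq:onebit}, we can replace $1+\chi_*$ by $\chi_*$ at the cost of a constant. With~\eqref{eq:reduction}, this gives the upper bound in~\eqref{eq:main}.

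\section{Concluding remarks}

For diffusive detectors of bounded rate and a decoherence that resets the whole system, we have obtained the exact exponent of the dimension in the cost of tomography. For long records it passes continuously from $3$, the value for ideal single-copy measurements, to $4$, the value for yes/no measurements, and it reaches $4$ at a finite ratio $\gamma/\Gamma$. With a suitable protocol, the MaxLike reconstruction of~\cite{Six} attains this exponent. No other processing of the records can lower it.

The two bounds have different scopes. The lower bound survives any restriction on the controls and any additional decoherence channel. The matching scheme assumes that the resets and the measurement back-action are the only decoherence. It also needs a random initial unitary and an observable that can be switched arbitrarily fast. With a fixed observable, a limited bandwidth or independent noise on the qubits of a register, the optimal exponent may be larger, and we have not determined it. Counting detectors are not covered, and we have not tried to optimize the powers of $\ln d$.

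\appendix

\section{Statistical estimates underlying~\eqref{eq:reduction} and~\eqref{eq:ML}}\label{app:stat}

All constants in this appendix are absolute.

\emph{Lower bound.} Since our records are continuous, we give a direct proof. It relies on the van Trees inequality, as in~\cite{BarnesHanOzgur,NayakZhou}. Equip the traceless Hermitian matrices $X$ with the Frobenius product, and take the Gaussian law with independent centered coordinates of variance $1/(C_2d)$. By the standard bound on the norm of a Gaussian matrix, $\|X\|_\infty\leq1/2$ with probability at least $1/2$ if $C_2$ is large. Multiply the density by $\zeta^2$, where $\zeta=\min\big(1,(2-2\|X\|_\infty)_+\big)$, and normalize. The resulting prior $\mu$ is supported in $\|X\|_\infty\leq1$ and vanishes on the boundary. As $\zeta$ is $2$-Lipschitz,
\[
\int\frac{|\nabla\mu|^2}{\mu}\leq2\,\EE_{\rm Gauss}\big\|2\nabla\zeta-C_2d\,\zeta X\big\|_2^2\leq C_3d^3 .
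\]
Set $\rho_X=(I+\delta X)/d$ with $\delta\leq1/2$. The likelihood of $N$ records is proportional to $\prod_k\big(1+\delta\tr{XE^{(k)}}\big)$, also when the protocols are chosen adaptively. The score is
\[
\sum_{k=1}^N\frac{\delta\,(E^{(k)}-I/d)}{1+\delta\tr{XE^{(k)}}}.
\]
Given $X$ and the previous records, each term has mean zero and mean squared norm at most $2\delta^2\chi_*/d$. The van Trees inequality~\cite{GillLevit} bounds the mean squared error from below by the squared number of parameters, divided by the sum of the traces of the prior and mean Fisher informations. Thus, for every estimator $\widehat X$,
\[
\EE\|\widehat X-X\|_2^2\geq\frac{(d^2-1)^2}{C_3d^3+2\delta^2N\chi_*/d}.
\]
Given $\widehat\rho$, choose a traceless $\widehat X$ with $\|\widehat X\|_\infty\leq1$ minimizing $\|\rho_{\widehat X}-\widehat\rho\|_1$. Then
\[
\|\widehat X-X\|_2^2\leq2\|\widehat X-X\|_1\leq\frac{4d}{\delta}\|\widehat\rho-\rho_X\|_1 .
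\]
Since $(d^2-1)^2\geq d^4/2$, a mean error at most $\epsilon$ forces $C_3d^3+2\delta^2N\chi_*/d\geq d^3\delta/(8\epsilon)$. Taking $\delta=16C_3\epsilon$ and $\epsilon_0=\min\big(1,1/(32C_3)\big)$ gives the left inequality of~\eqref{eq:reduction}.

\emph{Linear inversion.} Precede a protocol having $\chi>0$ by a Haar-random unitary $U$. This replaces $E$ by $U^\dag EU$, with $U$ independent of $E$ under $\PP$, and leaves $\chi$ unchanged. We write $E$ for the new adjoint state and $\EE_\rho$ for the expectation when the initial state is $\rho$. By unitary invariance,
\[
\EE_\rho[E-I/d]=d\,\EE_\PP\big[\tr{\rho E}(E-I/d)\big]=\lambda(\rho-I/d),\qquad\lambda=\frac{\chi}{d^2-1},
\]
and $\EE_\rho\|E-I/d\|_2^2=\chi/d$. The estimator $\widehat\rho=I/d+(\lambda N)^{-1}\sum_k(E^{(k)}-I/d)$ is therefore unbiased, and
\[
\EE_\rho\|\widehat\rho-\rho\|_1^2\leq d\,\EE_\rho\|\widehat\rho-\rho\|_2^2\leq\frac{\chi}{\lambda^2N}\leq\frac{d^4}{\chi N}.
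\]
Taking $\chi$ close to $\chi_*\leq d$ gives the right inequality of~\eqref{eq:reduction}.

\emph{MaxLike estimate.} We follow the classical argument based on the Hellinger distance~\cite{WongShen}. For a state $\xi$, set $p_\xi=d\,\tr{\xi E}$ and $\mathcal H(\xi)^2=\EE_\PP(\sqrt{p_\xi}-\sqrt{p_\rho})^2$. Let $f=\tr{A(E-I/d)}$ with $A=\mathrm{sign}(\xi-\rho)$, so that $\EE_\xi f-\EE_\rho f=\lambda\|\xi-\rho\|_1$.

A function on the unitary group that is $1$-Lipschitz for the Frobenius norm deviates from its Haar mean by $t$ or more with probability at most $2e^{-dt^2/12}$~\cite{Meckes}. As a function of $U$, $f$ is centered and $2\|E-I/d\|_2$-Lipschitz. Hence $(\EE_Uf^4)^{1/2}\leq C\|E-I/d\|_2^2/d$. Also $\EE_U\,p_\xi^2\leq2$, by convexity from the case of two pure states. The Cauchy--Schwarz inequality gives $\EE_\xi f^2\leq C\chi/d^2$, and likewise for $\rho$. Therefore
\[
\lambda^2\|\xi-\rho\|_1^2\leq2\mathcal H(\xi)^2\big(\EE_\xi f^2+\EE_\rho f^2\big),\qquad\text{so}\qquad\|\xi-\rho\|_1^2\leq\frac{Cd^2}{\chi}\mathcal H(\xi)^2 .
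\]
Take a $1/(dN)$-net of the density operators for the Frobenius norm, with at most $(3dN)^{d^2}$ points. Add $I/(dN)$ to each point and normalize. One of the resulting states, $\widehat\xi$, satisfies $\rho_\ML\leq(1+1/N)\widehat\xi$. Then $\|\widehat\xi-\rho_\ML\|_1\leq2/N$, and the likelihood of $\widehat\xi$ is at least $1/e$ times that of $\rho$. For a fixed $\xi$, this last event has probability at most $\sqrt e\,e^{-N\mathcal H(\xi)^2/2}$, by Markov's inequality for the square root of the likelihood ratio. A union bound gives $\EE_\rho\mathcal H(\widehat\xi)^2\leq Cd^2\ln(dN)/N$, and~\eqref{eq:ML} follows.

\section{Tunings underlying~\eqref{eq:theta}, \eqref{eq:short} and~\eqref{eq:dual}}\label{app:tuning}

Here $\Gamma=1$ and $g<g_c$. We build a compact continuous curve of tunings that starts where $G=g$ and ends where $\vartheta=1$.

A first arc is present only for $g\leq g_0$:
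\[
v=0,\qquad\beta=\tfrac12,\qquad V=2,\qquad M=2(g+u^2),\qquad g\leq u\leq\sqrt{1-g}.
\]
It satisfies~\eqref{eq:tuning}, with $G=u\geq g$ and $M\leq2=8\beta^2$. At its starting point, $G=g$, $\vartheta=g/(1+g)$ and $R=(1+g)^2\geq1$.

A second arc is parametrized by $r\in[r_0,1/2)$:
\[
\beta=\frac1{2(1-r)},\qquad M=8\beta^2,\qquad v=ru,\qquad u=\frac{r+(1-r)\sqrt{1-g(1-2r)}}{1-2r}.
\]
Here $V=2(1-2r)/(1-r)^2$ and $G=u/(1-r)$, so the first relation of~\eqref{eq:tuning} holds. The second one reads $1+2ru=g(1-r)^2+(1-2r)u^2$, and the above $u$ solves it.

For $g\leq g_0$, we take $r_0=0$, and the two arcs join. For $g_0<g<g_c$, let $z$ be as in~\eqref{eq:theta}. The function $z^2(2z+3)/(z+1)^2$ is increasing and maps $(g_0,\sqrt3)$ onto $(g_0,g_c)$. We take
\[
r_0=\frac{z^2+z-1}{z(2z+3)},\qquad\text{for which}\qquad1-g(1-2r_0)=\frac1{(z+1)^2}.
\]
At this starting point,
\[
u=z,\qquad G=g,\qquad\vartheta=\frac{z(z+2)}{2z+3}<1,\qquad R=\frac{z(z+2)(2z+3)}{(z+1)^2}\geq1 .
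\]
Along the second arc,
\[
G=\frac{r/(1-r)+\sqrt{1-g(1-2r)}}{1-2r}
\]
increases, so that $G\geq g$. The product $uv=ru^2$ tends to infinity as $r\to1/2$. We end the curve at the first point where $uv=1$, that is, $\vartheta=1$.

Given $d$ and $T$, we select a tuning on this curve as follows. If $RT\geq\ln d$ at the starting point, we take this point. Otherwise, if $RT\leq\ln d$ at the end point, we take the end point. In the remaining case, continuity provides a point with $RT=\ln d$. In each of the three cases, identity~\eqref{eq:identity} gives
\[
\vartheta\ln d-sT(G-g)=\ln d-(R-\Lambda)t_* .
\]
No other admissible pair $(u',v')$ does better in~\eqref{eq:Phi}. Indeed $\vartheta'\leq1$, $t_*\leq T$, $Rt_*\leq\ln d$, and $u'V+v'M\leq2G'$ by~\eqref{eq:tradeoff}. Hence
\[
\vartheta'\ln d-s'T(G'-g)_+\leq\ln d-Rt_*+t_*\Big[\vartheta'R-\frac{s'}2(u'V+v'M-2g)\Big].
\]
By the second relation of~\eqref{eq:tuning}, the bracket equals
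\[
\Lambda-\frac{(s-s')^2}2M-\frac{s'(\alpha-\alpha')^2}{2\alpha'}V\leq\Lambda .
\]
This proves~\eqref{eq:dual}.

If $T\geq\ln d$, the starting point is selected because $R\geq1$ there. Then $\Phi=\vartheta\ln d$, which is~\eqref{eq:theta}.

For $g=0$, the first arc has $R=(1+u)^2$ and $\Lambda=u^2$ with $0\leq u\leq1$. The second arc has $R=4u$ and $\Lambda=u^2$ with $1\leq u\leq2$. For $1/8\leq\tau\leq1$, the selected point has $R=1/\tau$, and $\Phi/\ln d=\Lambda/R$. For $\tau\leq1/8$ it is the end point, where $R-\Lambda=4$. This gives~\eqref{eq:short}.

\end{document}
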